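\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}

\title{Comparing quantile curves under shift invariance\\ when the realization times are unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dhar and Wu test whether two time varying quantile curves agree up to a horizontal shift. They allow the two series to be dependent, provided that one knows which observations are realized together. This article determines how far that proviso can be relaxed in the normal location submodel. Two curves of H\"older smoothness $\beta\ge2$, with slopes bounded below by a positive constant, are each observed $n$ times. The standard normal errors are read, at unknown increasing times, from a bivariate normal white noise with unknown constant correlation. If the lag between jointly realized observations is known up to $\Lambda$, we prove that the minimax separation rate in the distance of Dhar and Wu is $h_n^{\beta-1}$, where
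\[
h_n=\max\Big\{n^{-2/(4\beta+1)},\ \min\big\{\Lambda/n,\ (n^6\log n)^{-1/(12\beta+5)}\big\}\Big\}.
\]
For their smoothness $\beta=3$, ignorance of the times slows the rate from $n^{-4/13}$ to $n^{-12/41}(\log n)^{-2/41}$, which lies strictly between the classical rates of testing and of estimation. The lower bound carries over to every larger model. The matching tests use the normal submodel.
\end{abstract}

\noindent{\it Keywords:} asynchronous observations, comparison of curves, hypothesis testing, minimax lower bound, nonparametric quantile regression, unpredictable paths.

\section{Introduction}\label{Intro}

Regression quantiles go back to \cite{KB}, and their time varying version for locally stationary series was developed by \cite{ZW} and \cite{WZ}. Whether two curves differ only by a horizontal shift has been studied for mean curves by \cite{Col}, \cite{CD} and \cite{DDW}, and for quantile curves by \cite{DW}. For increasing curves $m_1$ and $m_2$, the last paper measures the departure from a shift by
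\[
\Delta(u)=(m_1^{-1})'(u)-(m_2^{-1})'(u).
\]
Its integrated squared test (SIT) estimates $\int\Delta^2$ and has power against local alternatives of size $(nb_n^{5/2})^{-1/2}$, where $b_n$ is a bandwidth.

Section 5 of \cite{DW} lets the two series be dependent. They are viewed as components of one vector process, realized at possibly different times. One known schedule of times is treated, and the other schedules are left aside. In practice the schedule may be unknown. For instance, a shock to the number of infections reaches the number of deaths after a delay that is not recorded and may drift. We ask what any test can achieve in this situation.

Let $(\zeta_1(u),\zeta_2(u))$, $u\in\mathbb Z$, be i.i.d.\ bivariate normal vectors with standard marginals and correlation $\gamma$. We observe
\begin{equation}\label{model}
y_{i,s}=m_s(i/n)+e_{i,s}-z_\tau,\qquad e_{i,s}=\zeta_s(u_{i,s}),\qquad i=1,\ldots,n,\quad s=1,2,
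\end{equation}
where $u_{1,s}<\cdots<u_{n,s}$ are deterministic realization times and $z_\tau$ is the standard normal $\tau$-quantile. Thus $m_s$ is the $\tau$-th quantile curve of the $s$-th series, and \eqref{model} is the case of the model of \cite{DW} with only an intercept and normal errors. Since $z_\tau$ is known, we set it to zero. For a fixed $D\in(0,1)$, the hypothesis is
\begin{equation}\label{hypo}
H_0:\ m_1(t)=m_2(t+d)\quad\text{for } 0\le t\le1-d \text{ and some unknown } d\in[0,D].
\end{equation}

The times affect the law of the data only through
\[
\pi=\{(i,j):u_{i,1}=u_{j,2}\}.
\]
This set is a \emph{chain}: its points can be listed so that both coordinates increase strictly. Every chain in $\{1,\ldots,n\}^2$ arises from some choice of times. We suppose that $\gamma$ and $\pi$ are unknown, except that
\begin{equation}\label{band}
|j-i-k|\le\Lambda\quad\text{for all }(i,j)\in\pi,
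\end{equation}
with known $k$ and $\Lambda$. Synchronous observation has $k=\Lambda=0$, while $\Lambda\ge2n$ means that nothing is known about the times.

The first contribution is a lower bound for all tests, for curves of smoothness $\beta\ge2$ with slopes bounded below. Without knowledge of the times, no test separates $H_0$ uniformly from alternatives whose $\mathcal L^2$ norm $\|\Delta\|$ is of smaller order than
\begin{equation}\label{rate}
(n^6\log n)^{-(\beta-1)/(12\beta+5)}.
\end{equation}
This is polynomially slower than the testing rate $n^{-2(\beta-1)/(4\beta+1)}$ familiar from independent samples \citep{IS}. The obstruction is an explicit example in which a weak correlation along a hidden chain imitates a difference between the curves.

The second contribution is a test that attains \eqref{rate} in model \eqref{model}, including the logarithm. It does not try to recover $\pi$. It estimates the one functional of $(\gamma,\pi)$ that biases the integrated squared distance. Hence the minimax rate is polynomially faster than the rate $n^{-(\beta-1)/(2\beta+1)}$ for estimating a derivative \citep{Stone}.

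The third contribution is the rate for every $\Lambda$. It shows that the testing rate for independent samples survives if and only if $\Lambda=O(n^{(4\beta-1)/(4\beta+1)})$.

The closest earlier work is of two kinds. Correlation under an unknown pairing is the broken sample problem of \cite{DG}; see also \cite{BH} and \cite{EH}. Recently, \cite{HTWW} studied two-sample tests from unordered lists with hidden pairs. For a fixed bounded kernel, they showed that the minimax rate remains $n^{-1/2}$. In our problem the pairing preserves order, the alternative is a smoothness class, and the rate itself changes. Secondly, \cite{ACHZ} and \cite{CZ} studied the detection of an unknown path in a noisy lattice, where the path is the signal. Here it is a nuisance present under both hypotheses. We borrow two devices from that literature. Our random chain adapts the unpredictable paths of \cite{BPP} and \cite{HM}, which \cite{ACHZ} used for lower bounds. Our inverse distance weights are those of the quadratic form of \cite{CZ}, which was motivated by \cite{Lac}. Matching the moments of two priors follows \cite{LNS} and \cite{CL}. We know of no earlier minimax rate for comparing curves under unknown realization times.

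Section \ref{ME} describes the estimators and the test statistics. Section \ref{AR} states the results, and Section \ref{IT} specifies the tests. All proofs are in the appendix.

\section{Methodology}\label{ME}

Fix $\beta\ge2$ and $R\ge3$, and put $\beta_0=\lceil\beta\rceil-1$. Let $\mathcal M$ be the class of functions $m$ on $[0,1]$ such that $m'\ge1/R$, the derivatives of orders $0,\ldots,\beta_0$ are bounded by $R$, and
\[
|m^{(\beta_0)}(t)-m^{(\beta_0)}(t')|\le R|t-t'|^{\beta-\beta_0}.
\]
Condition (A1) of \cite{DW} corresponds to $\beta=3$.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $\mathcal L^2$ norm and inner product on the domain of a function. The domain of $\Delta$ is the common range of $m_1$ and $m_2$, and $\Delta=0$ there under $H_0$. The function
\[
f_d(t)=m_1(t)-m_2(t+d)
\]
has domain $[0,1-d]$. For a random variable, $\|\cdot\|_a$ is the $\mathcal L^a$ norm. Put $L=\log n$ and $[n]=\{1,\ldots,n\}$. The letters $c$ and $C$ denote positive constants that depend only on $(\beta,R,D)$ and may change between lines. Throughout, $n$ is sufficiently large.

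The following proposition allows us to work with $f_d$ in place of $\Delta$.

\begin{proposition}\label{prop-dist}
For all $m_1,m_2\in\mathcal M$ and $d\in[0,D]$, we have $\|\Delta\|\le C\|f_d\|^{(\beta-1)/\beta}$.
\end{proposition}

\subsection{Piecewise polynomial estimate}\label{ppe}

Given a large integer $w$, let $h=w/n$ and $J=\lfloor n/w\rfloor$. Put $I_g=((g-1)h,gh]$ for $g<J$ and $I_J=((J-1)h,1]$. The $g$-th block is $\mathcal I_g=\{i:i/n\in I_g\}$.

On $I_g$, let $\hat m_s$ be the least squares polynomial of degree at most $\beta_0$ fitted to the $s$-th series. The fit uses either all of $\mathcal I_g$ or a fixed subset containing at least $w/12$ consecutive indices. By equivalence of norms on polynomials, an orthonormal basis for this fit is bounded by $Cw^{-1/2}$ on $I_g$. The fit also reproduces Taylor polynomials. Hence
\begin{equation}\label{weights}
\hat m_s(t)=\sum_iW_s(t,i)y_{i,s},\qquad |W_s(t,i)|\le C/w,\qquad|\E\hat m_s(t)-m_s(t)|\le Ch^\beta,
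\end{equation}
and $W_s(t,i)=0$ unless $t$ and $i/n$ lie in the same $I_g$.

Let $\hat f_d(t)=\hat m_1(t)-\hat m_2(t+d)$, $\bar f_d=\E\hat f_d$ and $\varepsilon_d=\hat f_d-\bar f_d$. Applying the Cauchy--Schwarz inequality in each block, and treating the two series separately, we obtain for deterministic $\varphi$
\begin{equation}\label{noise}
\sup_t|\bar f_d(t)-f_d(t)|\le Ch^\beta,\qquad \E\|\varepsilon_d\|^2\le C/w,\qquad\Var\langle\varphi,\varepsilon_d\rangle\le C\|\varphi\|^2/n.
\end{equation}
These bounds hold for every $(\gamma,\pi)$. We estimate the shift by the smallest minimizer
\begin{equation}\label{dhat}
\hat d\in\arg\min_{d\in\mathcal D_n}\Big|\int_0^{1-D}\hat f_d(t)\,dt\Big|,\qquad\mathcal D_n=[0,D]\cap n^{-1}\mathbb Z.
\end{equation}

\subsection{Basic ideas and the tests}\label{BI}

Suppose that all observations are used, so that $W_1=W_2=W$. Then
\begin{equation}\label{mean}
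\E\|\hat f_d\|^2=\|\bar f_d\|^2+v(d)-\frac{2\gamma\nu(d)}{w},
\end{equation}
where $v(d)=\int_0^{1-d}\sum_i\{W(t,i)^2+W(t+d,i)^2\}dt$ is known, and
\[
\nu(d)=\sum_{(i,j)\in\pi}K_d(i,j),\qquad K_d(i,j)=w\int_0^{1-d}W(t,i)W(t+d,j)\,dt.
\]
The last term of \eqref{mean} is an unknown bias. When $\Lambda$ is small, it can be avoided by splitting the data into independent parts (Algorithm \ref{algo1}). Otherwise we estimate $\gamma\nu(d)$.

The product $\gamma\nu(d)$ cannot be read off from cross products of the two series, because those are confounded with the curves. However, $\gamma^2\nu(d)$ can be estimated from squared residuals. Let $\hat e_{i,s}=y_{i,s}-\hat m_s(i/n)$, and let $P_1(x)=x$ and $P_2(x)=(x^2-1)/\sqrt2$. Define
\[
\hat A(d)=\sum_{i,j}K_d(i,j)P_2(\hat e_{i,1})P_2(\hat e_{j,2}).
\]

It remains to estimate $1/\gamma$, and here we use that $\pi$ preserves order. For $r=1,2$ and an integer $q$, put
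\begin{align*}
S_{r,s}(g,a)&=\sum_{i:\ i,\,i+a\in\mathcal I_g}P_r(\hat e_{i,s})\,\hat e_{i+a,s},\\
\hat B_r(q)&=\frac1{nL}\sum_{g,g':\,|g'-g-q|\le2}\ \sum_{a,b=1}^J\frac{S_{r,1}(g,a)\,S_{r,2}(g',b)}{a+b}.
\end{align*}
We show that $\hat B_r(q)$ estimates $\gamma^{r+1}B(q)$, where $B(q)\ge0$ depends on $\pi$ but not on $r$. So $\hat B_1/\hat B_2$ estimates $1/\gamma$. With $\hat q=\lfloor\hat d/h\rfloor$, $\delta_n=(JL)^{-1/6}$ and a constant $\kappa\ge1$, our estimate of $\gamma\nu(\hat d)$ is
\begin{equation}\label{thetahat}
\hat\theta=\hat A(\hat d)\,\frac{\hat B_1(\hat q)}{\hat B_2(\hat q)}\quad\text{if }|\hat B_2(\hat q)|>2\kappa\delta_n^3,\qquad\hat\theta=0\quad\text{otherwise}.
\end{equation}

\section{Asymptotic Results}\label{AR}

We work under the following conditions.
\begin{description}
\item[(C1)] The data follow \eqref{model}, with $m_1,m_2\in\mathcal M$ and $\beta\ge2$.
\item[(C2)] The correlation $\gamma\in[-1,1]$ and the chain $\pi$ are unknown and may depend on $n$. The chain satisfies \eqref{band}, where the integer $k=k_n\in[0,Dn]$ and the number $\Lambda=\Lambda_n\ge0$ are known.
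\end{description}
The minimax risk at separation $\rho$ is
\[
\mathcal R_n(\rho)=\inf_\phi\Big\{\sup_{H_0}\p(\phi=1)+\sup_{\|\Delta\|\ge\rho}\p(\phi=0)\Big\}.
\]
The infimum is over all tests, and both suprema range over $(m_1,m_2,\gamma,\pi)$ satisfying (C1) and (C2). Define
\[
h_\circ=n^{-2/(4\beta+1)},\qquad h_*=(n^6\log n)^{-1/(12\beta+5)},\qquad h_n=\max\{h_\circ,\min(\Lambda/n,h_*)\}.
\]

\begin{theorem}\label{lower}
Assume (C1) and (C2). For every $\alpha\in(0,1)$ there is $c_\alpha>0$, depending only on $(\alpha,\beta,R,D)$, such that
\[
\liminf_{n\to\infty}\mathcal R_n(c_\alpha h_n^{\beta-1})\ge1-\alpha .
\]
This remains true if it is known that $0\le\gamma\le1/2$ and that $m_1(0)=m_2(k/n)$, so that the only possible shift is $k/n$.
\end{theorem}

\begin{theorem}\label{upper}
Assume (C1) and (C2). For every $\alpha\in(0,1)$ there is $C_\alpha<\infty$, depending only on $(\alpha,\beta,R,D)$, such that
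\[
\limsup_{n\to\infty}\mathcal R_n(C_\alpha h_n^{\beta-1})\le\alpha .
\]
The bound is attained by Algorithm \ref{algo1} when $\Lambda\le nh_*$, and by Algorithm \ref{algo2} when $\Lambda>nh_*$.
\end{theorem}

Theorems \ref{lower} and \ref{upper} give three regimes. For $\beta=3$ they are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}\hline
uncertainty in the lag & minimax rate for $\|\Delta\|$\\\hline
$\Lambda\le n^{11/13}$ & $n^{-4/13}$\\
$n^{11/13}<\Lambda\le n^{35/41}(\log n)^{-1/41}$ & $(\Lambda/n)^2$\\
$\Lambda>n^{35/41}(\log n)^{-1/41}$ & $n^{-12/41}(\log n)^{-2/41}$\\\hline
\end{tabular}
\end{center}
The first row is the classical rate and is included for comparison. The other two rows are the new part.

Condition (B1) of \cite{DW} forces the detection rate $(nb_n^{5/2})^{-1/2}$ of the SIT to be of larger order than $n^{-4/13}$. This limit therefore coincides with the minimax rate for known times. The next statement, immediate from Theorem \ref{lower}, shows that no recalibration and no other statistic can come near it when the times are unknown.

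\begin{corollary}\label{cor}
Assume (C1) and (C2) with $\beta=3$ and $\Lambda\ge n^{35/41}$, and let $\rho_n=o(n^{-12/41}(\log n)^{-2/41})$. If a sequence of tests has asymptotic level $\alpha$ uniformly over $H_0$, then its smallest power over $\{\|\Delta\|\ge\rho_n\}$ is at most $\alpha+o(1)$.
\end{corollary}

For example, the corollary applies to $\rho_n=n^{-3/10}$, which is the nominal rate of the SIT with $b_n=n^{-4/25}$. It concerns the worst alternative of a given size. It does not contradict the theorems of \cite{DW}, which take the times as known and the direction of the alternative as fixed.

\begin{remark}\rm
If the separation is measured by $\min_{0\le d\le D}\|f_d\|$, the minimax rate is $h_n^\beta$. The lower bound follows from Theorem \ref{lower} and Proposition \ref{prop-dist}. The proof of Theorem \ref{upper} gives the upper bound directly.
\end{remark}

\begin{remark}\rm
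Theorem \ref{lower} holds in any model that contains \eqref{model}, in particular one with covariates and locally stationary errors. The functions $\Delta$ in its proof vanish near the ends of their domain, so trimming the ends, as the SIT does, makes no difference. Theorem \ref{upper} is proved only for \eqref{model}, with normal errors of known variance, a constant correlation, and no serial dependence within a series. We do not determine the rate for an unknown error law or a time varying correlation.
\end{remark}

\section{Implementation of the tests}\label{IT}

The constants $C_1$ and $\kappa$ below are chosen sufficiently large in terms of $(\alpha,\beta,R,D)$.

\begin{algo}\label{algo1}{\rm(Splitting, for $\Lambda\le nh_*$)

\smallskip\noindent
(a) Put $w_0=\lceil nh_n\rceil$ and $w=12w_0$. Give $y_{i,1}$ the colour $\lfloor i/w_0\rfloor$ modulo $6$, and $y_{j,2}$ the colour $\lfloor(j-k)/w_0\rfloor$ modulo $6$.

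\smallskip\noindent
(b) Compute $\hat d$ from the observations of colour $4$. Compute $\hat f^{(0)}_d$ and $\hat f^{(2)}_d$ from the colours $0$ and $2$, respectively.

\smallskip\noindent
(c) Reject $H_0$ if $T=\langle\hat f^{(0)}_{\hat d},\hat f^{(2)}_{\hat d}\rangle$ exceeds $C_1h_n^{2\beta}$.}
\end{algo}

\begin{algo}\label{algo2}{\rm(Bias correction, for $\Lambda>nh_*$)

\smallskip\noindent
(a) Let $w$ be the power of two in $(nh_*/2,nh_*]$.

\smallskip\noindent
(b) Using all observations, compute $\hat d$ from \eqref{dhat} and $\hat\theta$ from \eqref{thetahat}.

\smallskip\noindent
(c) Reject $H_0$ if $T=\|\hat f_{\hat d}\|^2-v(\hat d)+2\hat\theta/w$ exceeds $C_1h_n^{2\beta}$.}
\end{algo}

Algorithm \ref{algo2} uses neither $k$ nor $\Lambda$, and its analysis holds for every chain.

\appendix

\section{Sketch of the Proofs of Theorems \ref{lower} and \ref{upper}}

This section is only a guide to the proofs. Divide the time axis into $J$ blocks. A correlation of order $\delta$ changes \eqref{mean} by as much as a squared distance of order $\delta/w$ between the curves.

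For the lower bound, we give a null prior the correlation $2\delta$ and an alternative prior the correlation $\delta$. We then choose the chains and the curves so that the likelihood ratios of a block agree at orders $\delta$ and $\delta^2$. At order $\delta^3$, the terms involving three points of the chain also cancel. What remains has squared norm $O(\delta^6L)$, where $L$ comes from the second moment of the overlap of two independent chains. The priors are therefore indistinguishable if $J\delta^6L$ is small.

For the upper bound, $\hat B_2$ estimates $\gamma^3B$ with error $(JL)^{-1/2}$, and $B$ is large whenever $\nu$ is. Either $\gamma\nu$ is already of order at most $(JL)^{-1/6}$, or $\gamma$ can be estimated well enough to remove the bias. In both directions, balancing $(JL)^{-1/6}/w$ against $h^{2\beta}$ gives $h\asymp h_*$.

\section{Proofs of Theorems \ref{lower} and \ref{upper}}

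\subsection{Proof of Theorem \ref{lower}}

{\it Step 1: the curves.}
Let $w$ be the power of two in $(nh_n/2,nh_n]$, and put $h=w/n$ and $d=k/n$. For a small constant $\epsilon\in(0,1)$, let
\[
\delta=\epsilon nh^{2\beta+1},\qquad\sigma=\sqrt{\delta/(8w)}=\sqrt{\epsilon/8}\,h^\beta .
\]
Choose $N$ disjoint intervals $(t_g,t_g+h]$ inside $[(1-D)/3,\,2(1-D)/3]$, with $nt_g\in\mathbb Z$ and $c/h\le N\le1/h$. Fix a $C^\infty$ function $\psi\ge0$ with support in $(0,1)$ and maximum $1$, and write $\psi_i=\psi(i/w)$. For $\xi_{g,s}\in\{-1,0,1\}$, define
\begin{align*}
m_1(t)&=t+d+\sigma\sum_g\xi_{g,1}\,\psi\Big(\frac{t-t_g}h\Big),&
m_2(t)&=t+\sigma\sum_g\xi_{g,2}\,\psi\Big(\frac{t-d-t_g}h\Big).
\end{align*}
For small $\epsilon$, both curves belong to $\mathcal M$ and have slopes in $[1/2,2]$. Also $m_1(0)=m_2(d)$. If $\xi_{g,1}=\xi_{g,2}$ for all $g$, then $H_0$ holds.

Suppose that $\xi_{g,1}\xi_{g,2}=-1$. The function $m_1^{-1}-m_2^{-1}+d$ has derivative $\Delta$, and it vanishes at the left end of $\mathcal U_g=[t_g+d,t_g+d+h]$. If $t^*$ is the peak of the $g$-th bump, then $|f_d(t^*)|=2\sigma$. Hence this function has modulus at least $\sigma$ at the point $m_1(t^*)\in\mathcal U_g$. By the Cauchy--Schwarz inequality, $\int_{\mathcal U_g}\Delta^2\ge\sigma^2/h$. Therefore
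\begin{equation}\label{sep}
\#\{g:\xi_{g,1}\xi_{g,2}=-1\}\ge N/40\quad\text{implies}\quad\|\Delta\|\ge c\sqrt\epsilon\,h_n^{\beta-1}.
\end{equation}

The $g$-th cell of data consists of $y_{nt_g+i,1}$ and $y_{k+nt_g+j,2}$ for $i,j\in[w]$, with $t+d$ subtracted from the first series at time $t$, and $t$ from the second. We construct two priors under which the cells are i.i.d., with laws $\mathbb Q_0$ and $\mathbb Q_1$. The observations outside the cells will be unmatched, so they carry no information. The first prior will be supported on $H_0$, and the second will satisfy the premise of \eqref{sep} with probability tending to one. It then suffices to prove
\begin{equation}\label{goal}
N\chi^2(\mathbb Q_1,\mathbb Q_0)\le C\epsilon^2 .
\end{equation}
Indeed, the total variation distance between the two mixtures is then at most $(e^{C\epsilon^2}-1)^{1/2}$. This is less than $\alpha$ for small $\epsilon$.

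If $h_n=h_\circ$, the classical argument applies. Take $\pi=\emptyset$. Let $\xi_{g,1}=\xi_{g,2}=0$ under the first prior, and let $\xi_{g,1}=-\xi_{g,2}$ be a random sign under the second. Then
\[
\chi^2(\mathbb Q_1,\mathbb Q_0)=\cosh\Big(2\sigma^2\sum_i\psi_i^2\Big)-1\le C\delta^2,\qquad N\delta^2\le\epsilon^2n^2h^{4\beta+1}\le\epsilon^2 .
\]
From now on let $h_n>h_\circ$. Then $w\le\Lambda$ and $h\le h_*$, which gives
\begin{equation}\label{delta}
N\delta^6L\le\epsilon^6n^6h^{12\beta+5}L\le\epsilon^6,\qquad\delta\le h_*^{1/6}.
\end{equation}

\medskip\noindent{\it Step 2: the priors.}
In each cell, draw $(\xi_1,\xi_2,p)$ from the following table. All signs are symmetric.
\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{ccc|ccc}\hline
\multicolumn{3}{c|}{prior 0, with $\gamma=2\delta$}&\multicolumn{3}{c}{prior 1, with $\gamma=\delta$}\\
probability&$(\xi_1,\xi_2)$&$p$&probability&$(\xi_1,\xi_2)$&$p$\\\hline
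$20/200$&one common sign&$0$&$20/200$&independent signs&$1/6$\\
$15/200$&$(0,0)$&$1/3$&$76/200$&$(0,0)$&$1/6$\\
$165/200$&$(0,0)$&$0$&$4/200$&$(0,0)$&$1$\\
&&&$100/200$&$(0,0)$&$0$\\\hline
\end{tabular}
\end{center}
Independently, draw the random chain $\Gamma\subset[w]^2$ of Proposition \ref{prop-chain}. Retain each $(i,j)\in\Gamma$ independently with probability $p\psi_i\psi_j$. The retained points are the jointly realized pairs of the cell.

The cells are ordered in the same way in both series, so the union $\pi$ over all cells is a chain. It satisfies \eqref{band} because $w\le\Lambda$. Prior 0 is supported on $H_0$. Under prior 1, $\p(\xi_1\xi_2=-1)=1/20$, so the law of large numbers gives the premise of \eqref{sep}. The moments of $p$ are
\begin{equation}\label{moments}
200\,\E_0(p,p^2,p^3)=\Big(5,\frac53,\frac59\Big),\qquad200\,\E_1(p,p^2,p^3)=\Big(20,\frac{20}3,\frac{40}9\Big).
\end{equation}

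\medskip\noindent{\it Step 3: generating functions.}
For a law $\mathbb Q$ of a cell $(Y_1,Y_2)\in\mathbb R^w\times\mathbb R^w$, put
\[
G_{\mathbb Q}(x,z)=\E\exp\big(x^\top Y_1+z^\top Y_2-|x|^2/2-|z|^2/2\big).
\]
Let $\mu$ be the standard normal law on $\mathbb R^{2w}$. Both $\mathbb Q_0$ and $\mathbb Q_1$ are finite mixtures of normal laws whose covariance eigenvalues lie in $(0,2)$. So their densities with respect to $\mu$ are square integrable. The last row for prior 0 gives $d\mathbb Q_0/d\mu\ge1/2$. With the norm $\|\cdot\|_*$ of Proposition \ref{prop-fock}, it follows that
\begin{equation}\label{chi}
\chi^2(\mathbb Q_1,\mathbb Q_0)\le2\|G_{\mathbb Q_1}-G_{\mathbb Q_0}\|_*^2 .
\end{equation}

Define
\[
X=\frac1{\sqrt{8w}}\sum_i\psi_ix_i,\qquad Z=\frac1{\sqrt{8w}}\sum_j\psi_jz_j,\qquad\Xi=\xi_1X+\xi_2Z .
\]
Given $(\xi_1,\xi_2)$ and the retained points, the generating function is $\exp(\sqrt\delta\,\Xi+\gamma\sum x_iz_j)$, where the sum runs over the retained points. Averaging gives
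\begin{equation}\label{gen}
G_{\mathbb Q}=\E\Big[e^{\sqrt\delta\,\Xi}\prod_{(i,j)\in\Gamma}\big\{1+p\psi_i\psi_j(e^{\gamma x_iz_j}-1)\big\}\Big].
\end{equation}
For positive integers $r_1,\ldots,r_l$, let
\[
T_{r_1\cdots r_l}=\sum_{\substack{i_1<\cdots<i_l\\ j_1<\cdots<j_l}}\p\big((i_v,j_v)\in\Gamma\text{ for all }v\le l\big)\prod_{v=1}^l\psi_{i_v}\psi_{j_v}\frac{(x_{i_v}z_{j_v})^{r_v}}{r_v!}.
\]
The monomials $\prod_v(x_{i_v}z_{j_v})^{r_v}/r_v!$ have norm one. Each of them determines its chain, because both coordinates are listed in increasing order. They are therefore orthonormal, and Proposition \ref{prop-chain} gives
\begin{equation}\label{Tnorm}
T_1=2XZ,\qquad\|T_{r_1}\|_*^2\le1,\qquad\|T_{r_1r_2}\|_*^2\le CL,\qquad\|T_{r_1\cdots r_l}\|_*^2\le(CL^2)^{l-1}.
\end{equation}

Write $\gamma=\lambda\delta$, with $\lambda=2$ under prior 0 and $\lambda=1$ under prior 1. Put $F_0=1$ and
\[
F_r=\lambda^r\sum_{l=1}^rp^l\sum_{r_1+\cdots+r_l=r}T_{r_1\cdots r_l},\qquad r\ge1 .
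\]
Given $p$, the odd powers of $\Xi$ have mean zero. Hence \eqref{gen} becomes
\[
G_{\mathbb Q}=\sum_{r\ge0}\delta^rG^{(r)},\qquad G^{(r)}=\E\sum_{a=0}^r\frac{\Xi^{2a}}{(2a)!}F_{r-a}.
\]
The polynomial $G^{(r)}$ is homogeneous of degree $2r$, so different orders are orthogonal. We add the subscript $0$ or $1$ for the prior.

\medskip\noindent{\it Step 4: cancellation.}
At order zero, both terms equal one. At order one, \eqref{moments} and $T_1=2XZ$ give
\begin{align*}
200\,G_0^{(1)}&=10(X+Z)^2+2\cdot5\cdot2XZ,&200\,G_1^{(1)}&=10(X^2+Z^2)+20\cdot2XZ .
\end{align*}
Both equal $10(X^2+Z^2)+40XZ$. At order two,
\begin{align*}
200\,G_0^{(2)}&=\tfrac{20}{24}(X+Z)^4+4\big(5T_2+\tfrac53T_{11}\big),\\
200\,G_1^{(2)}&=\tfrac{20}{24}(X^4+6X^2Z^2+Z^4)+20\cdot\frac{X^2+Z^2}2\cdot\frac{2XZ}6+20T_2+\tfrac{20}3T_{11}.
\end{align*}
These are equal, since $\frac{20}{24}\cdot4XZ(X^2+Z^2)=\frac{10}3XZ(X^2+Z^2)$.

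At order three, the coefficient of $T_{111}$ is $\lambda^3\E p^3$. By \eqref{moments}, it is the same under both priors. Thus $G_1^{(3)}-G_0^{(3)}$ is a linear combination, with absolute constants as coefficients, of
\[
T_3,\quad T_{12},\quad T_{21},\quad(X^2+Z^2)T_2,\quad(X^2+Z^2)T_{11}\quad\text{and}\quad X^aZ^{6-a}\ \ (0\le a\le6).
\]
By \eqref{Tnorm} and Proposition \ref{prop-fock}, its squared norm is at most $CL$.

For the higher orders, note that $r$ has $2^{r-1}$ compositions, so $\|F_r\|_*^2\le(CL^2)^r$. Proposition \ref{prop-fock} gives $\|\Xi^{2a}/(2a)!\|_*\le1$, and then
\[
\|G^{(r)}\|_*^2\le(r+1)^24^r(CL^2)^r\le(CL^2)^r .
\]
By \eqref{delta}, $\delta$ is bounded by a negative power of $n$. Therefore
\[
\|G_{\mathbb Q_1}-G_{\mathbb Q_0}\|_*^2\le C\delta^6L+4\sum_{r\ge4}(C\delta^2L^2)^r\le C\delta^6L .
\]
Together with \eqref{chi} and \eqref{delta}, this proves \eqref{goal}. Both priors satisfy the additional restrictions in the theorem. \hfill$\Box$

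\subsection{Proof of Theorem \ref{upper}}

In both algorithms, $h\asymp h_n$ and $h\ge h_\circ$. All bounds below are uniform over (C1) and (C2). We show that, for a constant $C_\alpha'$, with probability at least $1-\alpha/2-o(1)$,
\begin{equation}\label{key}
\big|T-\|f_{\hat d}\|^2\big|\le\tfrac12\|f_{\hat d}\|^2+C'_\alpha h^{2\beta}.
\end{equation}
This implies the theorem. Under $H_0$, Proposition \ref{prop-shift} gives $\|f_{\hat d}\|\le Ch^\beta$ with probability tending to one. So $T\le C_1h_n^{2\beta}$ on these events, if $C_1$ is large. If $\|\Delta\|\ge C_\alpha h_n^{\beta-1}$, Proposition \ref{prop-dist} gives $\|f_d\|\ge cC_\alpha^{\beta/(\beta-1)}h_n^\beta$ for every $d\in[0,D]$. So \eqref{key} implies rejection, if $C_\alpha$ is large.

\medskip\noindent{\it Proof of \eqref{key} for Algorithm \ref{algo1}.}
Every block contains $w_0$ consecutive indices of each colour, so \eqref{noise} applies. Since $w_0\ge\Lambda$, the colours of a jointly realized pair differ by at most one modulo $6$. The observations of colours $0$, $2$ and $4$ therefore form three independent sets. Conditionally on $\hat d=d$, \eqref{noise} gives
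\[
\big|\E T-\|f_d\|^2\big|\le Ch^\beta(\|f_d\|+h^\beta),\qquad\Var T\le C\Big(\frac{\|f_d\|^2+h^{2\beta}}n+\frac1{nw}\Big).
\]
Because $h\ge h_\circ$, we have $1/n\le h^{2\beta}$ and $1/(nw)\le h^{4\beta}$. Chebyshev's inequality yields \eqref{key}.

\medskip\noindent{\it Proof of \eqref{key} for Algorithm \ref{algo2}.}
The choice of $w$ and the condition $\beta\ge2$ give
\begin{equation}\label{scales}
\delta_n/w\asymp h^{2\beta},\qquad J^3\le w,\qquad\log J\asymp L .
\end{equation}
For the second relation, note that $J^4\le C(n^6L)^{4/29}=o(n)$.

We use Gaussian hypercontractivity \citep[Theorem 5.10]{Jan}: a polynomial $Y$ of degree at most four in a Gaussian vector satisfies
\begin{equation}\label{hyper}
\|Y\|_a\le(a-1)^2\|Y\|_2\qquad\text{for }a\ge2 .
\end{equation}
Markov's inequality with $a=L$ then gives $\p(|Y|>L^3\|Y\|_2)\le L^{-L}=o(1/n)$. This permits a union bound over $\mathcal D_n$.

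Put $\theta(d)=\gamma\nu(d)$. By \eqref{noise}, the covariance operator of the Gaussian process $\varepsilon_d$ has norm at most $C/n$ and trace at most $C/w$. Hence
\[
\Var\|\hat f_d\|^2\le C\big(\|\bar f_d\|^2/n+1/(nw)\big).
\]
Moreover, $L^3n^{-1/2}\le h^\beta$ and $L^3(nw)^{-1/2}\le h^{2\beta}$. We combine these facts with \eqref{mean} and Proposition \ref{prop-AB}. With probability tending to one, for all $d\in\mathcal D_n$,
\begin{align}
\Big|\|\hat f_d\|^2-v(d)+\frac{2\theta(d)}w-\|f_d\|^2\Big|&\le\tfrac12\|f_d\|^2+Ch^{2\beta},\label{ev1}\\
|\hat A(d)-\gamma\theta(d)|&\le CL^3J^{-1/2}.\label{ev2}
\end{align}
By Proposition \ref{prop-shift}, $\hat q$ lies with probability tending to one in a deterministic set of at most three integers. Proposition \ref{prop-AB} and Chebyshev's inequality then show that, with probability at least $1-C\kappa^{-2}-o(1)$,
\begin{equation}\label{ev3}
|\hat B_r(\hat q)-\gamma^{r+1}B(\hat q)|\le\kappa\delta_n^3,\qquad r=1,2 .
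\end{equation}
Choose $\kappa$ with $C\kappa^{-2}\le\alpha/2$. In view of \eqref{scales} and \eqref{ev1}, it remains to deduce from \eqref{ev2} and \eqref{ev3} that
\begin{equation}\label{thetaerr}
|\hat\theta-\theta(\hat d)|\le C\kappa^{1/3}\delta_n .
\end{equation}

We drop the arguments $\hat d$ and $\hat q$. Proposition \ref{prop-B} and \eqref{ev3} give
\begin{equation}\label{cube}
|\theta|^3\le C(|\gamma|^3B+\delta_n^3)\le C(|\hat B_2|+\kappa\delta_n^3).
\end{equation}
If $|\hat B_2|\le2\kappa\delta_n^3$, then $\hat\theta=0$, and \eqref{thetaerr} follows from \eqref{cube}.

Otherwise, put $\eta=2\kappa\delta_n^3/|\hat B_2|<1$. By \eqref{ev3}, $|\gamma\hat B_1/\hat B_2-1|\le\eta$. Since $B\le1$, we also have $|\gamma|^3\ge|\gamma|^3B\ge\delta_n^3$. Hence $|\hat B_1/\hat B_2|\le2/\delta_n$. Now write
\[
\hat\theta-\theta=(\hat A-\gamma\theta)\frac{\hat B_1}{\hat B_2}+\theta\Big(\frac{\gamma\hat B_1}{\hat B_2}-1\Big).
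\]
The first term is bounded by $CL^3J^{-1/2}/\delta_n=CL^{7/2}\delta_n^2=o(\delta_n)$. By \eqref{cube}, the second is bounded by
\[
\eta|\theta|\le C\eta^{1/3}|\hat B_2|^{1/3}\le C\kappa^{1/3}\delta_n .
\]
This proves \eqref{thetaerr}. \hfill$\Box$

\section{Proof of Proposition \ref{prop-dist}}

Write $f=f_d$, $M=\sup|f|$ and $M'=\sup|f'|$. For $u$ in the common range, put $t=m_1^{-1}(u)$, $t'=m_2^{-1}(u)$ and $\bar t=\min(t,1-d)$.

If $t\le1-d$, then $|m_2(t')-m_2(t+d)|=|f(t)|\le M$. If $t>1-d$, then
\[
m_1(1-d)\le u\le m_2(1)\le m_1(1-d)+M,
\]
and such values $u$ fill an interval of length at most $M$. In both cases, $|t-\bar t|+|t'-\bar t-d|\le2RM$. The derivatives $m_s'$ are Lipschitz and at least $1/R$, so $|\Delta(u)|\le C(|f'(\bar t)|+M)$. Integration gives
\begin{equation}\label{interp}
\|\Delta\|^2\le C\big(\|f'\|^2+M^2+MM'^2\big).
\end{equation}

Put $b=\|f\|^{1/\beta}$. We may assume $0<b\le1-D$, because $\|\Delta\|$ is bounded and vanishes when $f=0$. Divide $[0,1-d]$ into intervals $I$ with lengths in $[b/2,b]$. Taylor's formula and equivalence of norms on polynomials give
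\[
\sup_I(|f|+b|f'|)\le C\big(b^{-1/2}\|f\|_{\mathcal L^2(I)}+b^\beta\big).
\]
Thus $\|f'\|\le Cb^{\beta-1}$, $M\le Cb^{\beta-1/2}$ and $M'\le Cb^{\beta-3/2}$. As $\beta\ge2$, the right side of \eqref{interp} is at most $Cb^{2\beta-2}$. \hfill$\Box$

\section{Technical propositions for proving Theorems \ref{lower} and \ref{upper}}

The first proposition supplies the random chain. Its slope is a sum of independent variables over dyadic scales, as in \cite{HM}. We add a random starting point, which makes the one-point probabilities exactly uniform. We also add one slope of order one, which reduces $M_2$ to a single logarithm.

\begin{proposition}\label{prop-chain}
Let $w=2^H$. There is a random chain $\Gamma\subset[w]^2$ with $\p((i,j)\in\Gamma)=1/(4w)$ for all $(i,j)\in[w]^2$, and with the following property. Let $M_l=\sum\p(\Gamma_0\subset\Gamma)^2$, where the sum is over all chains $\Gamma_0\subset[w]^2$ of $l$ points. Then
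\[
M_2\le1+\log w,\qquad M_l\le\{4(H+1)(1+\log w)\}^{l-1}\quad\text{for }l\ge1 .
\]
\end{proposition}

\noindent{\it Proof.}
Attach a variable $U_I$ to each dyadic interval $I=((a-1)2^b,a2^b]\cap\mathbb Z$ contained in $[w]$, where $0\le b\le H$. Each index lies in $H+1$ of these intervals. Let $U$ and the $U_I$ be uniform on $[0,1]$, let $V$ be uniform on the $4w$ integers in $[1-3w,w]$, and let all these variables be independent. Define
\[
\omega(i)=V+i+\Big\lfloor Ui+\frac1{H+1}\sum_IU_I\,|I\cap[i]|\Big\rfloor,\qquad\Gamma=\{(i,\omega(i)):i\in[w]\}\cap[w]^2 .
\]
The function $\omega$ is strictly increasing, and $1\le\omega(i)-V\le3w$. Conditioning on everything but $V$ gives $\p(\omega(i)=j)=1/(4w)$ for $j\in[w]$.

Let $i_1<\cdots<i_l$. The interval $(i_{l-1},i_l]$ contains a dyadic interval $I$ with $|I|\ge(i_l-i_{l-1})/4$. The values $\omega(i_1),\ldots,\omega(i_{l-1})$ do not involve $U_I$. Given all other variables, the event $\omega(i_l)=j_l$ confines $U_I$ to an interval of length $(H+1)/|I|$. By induction,
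\begin{equation}\label{pred}
\p\big(\omega(i_v)=j_v\text{ for all }v\le l\big)\le\frac1{4w}\prod_{v=2}^l\frac{4(H+1)}{i_v-i_{v-1}} .
\end{equation}
For $l=2$ there is a better bound. The event $\omega(i_2)-\omega(i_1)=j_2-j_1$ does not involve $V$. Given the $U_I$, it confines $U$ to an interval of length $2/(i_2-i_1)$. So the left side of \eqref{pred} is at most $\{2w(i_2-i_1)\}^{-1}$.

For fixed $i_1,\ldots,i_l$, the probabilities sum to at most one over $j_1,\ldots,j_l$. The sum of their squares is therefore at most their maximum. Summing the two bounds over $i_1<\cdots<i_l$ completes the proof. \hfill$\Box$

\medskip
The next facts are standard. For a power series $G=\sum_{\mathbf a}c_{\mathbf a}\mathbf x^{\mathbf a}$ in multi-index notation, put $\|G\|_*^2=\sum_{\mathbf a}\mathbf a!\,c_{\mathbf a}^2$.

\begin{proposition}\label{prop-fock}
(i) If $\mathbb Q_0$ and $\mathbb Q_1$ have densities in $\mathcal L^2(\mu)$ with respect to the standard normal law $\mu$, then the $\mathcal L^2(\mu)$ distance between these densities is $\|G_{\mathbb Q_1}-G_{\mathbb Q_0}\|_*$.

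(ii) For a vector $\mathbf c$, we have $\|(\mathbf c^\top\mathbf x)^a/a!\|_*^2=|\mathbf c|^{2a}/a!$.

(iii) If $F$ and $G$ are homogeneous of degrees $a$ and $b$, then $\|FG\|_*^2\le2^{a+b}\|F\|_*^2\|G\|_*^2$.
\end{proposition}

\noindent{\it Proof.}
The coefficient of $\mathbf x^{\mathbf a}$ in $G_{\mathbb Q}$ is $\E_{\mathbb Q}\mathrm{He}_{\mathbf a}/\mathbf a!$, where $\mathrm{He}_{\mathbf a}$ is the Hermite polynomial. Thus (i) is Parseval's identity. Part (ii) is the multinomial theorem. For (iii), let $F_{\mathbf a}$ and $G_{\mathbf b}$ be the coordinates in the orthonormal basis $\mathbf x^{\mathbf a}/\sqrt{\mathbf a!}$. The coordinate of $FG$ at $\mathbf c$ is $\sum_{|\mathbf a|=a}\binom{\mathbf c}{\mathbf a}^{1/2}F_{\mathbf a}G_{\mathbf c-\mathbf a}$. Apply the Cauchy--Schwarz inequality and $\sum_{|\mathbf a|=a}\binom{\mathbf c}{\mathbf a}=\binom{a+b}a\le2^{a+b}$. \hfill$\Box$

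\begin{proposition}\label{prop-shift}
In both algorithms there is a deterministic $d^*\in[0,D]$, depending on $(m_1,m_2)$, such that $|\hat d-d^*|\le Ch^\beta$ with probability tending to one. Under $H_0$, we have $\|f_{\hat d}\|\le Ch^\beta$ on this event.
\end{proposition}

\noindent{\it Proof.}
The function $\Psi(d)=\int_0^{1-D}f_d(t)dt$ has slope in $[-R,-(1-D)/R]$. If $d^*$ minimizes $|\Psi|$ on $[0,D]$, then
\[
|\Psi(d)|\ge|\Psi(d^*)|+c|d-d^*|\qquad\text{for all }d\in[0,D].
\]
By \eqref{noise} and a Gaussian union bound, with probability tending to one, the integral in \eqref{dhat} is within $C(h^\beta+\sqrt{L/n})\le Ch^\beta$ of $\Psi(d)$ for all $d\in\mathcal D_n$. The grid has mesh $1/n\le h^\beta$, so the first claim follows. Under $H_0$, $d^*$ is the true shift. The Lipschitz property of the curves then gives $\sup|f_{\hat d}|\le3R|\hat d-d^*|$. \hfill$\Box$

\medskip
The last two propositions concern Algorithm \ref{algo2}. Let $\mathcal B(q)$ be the union of the rectangles $\mathcal I_g\times\mathcal I_{g'}$ with $|g'-g-q|\le2$. It has at most $Cnw$ points. By \eqref{weights},
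\begin{equation}\label{Kd}
|K_d(i,j)|\le C/n,\qquad K_d=0\ \text{ outside }\mathcal B(\lfloor d/h\rfloor).
\end{equation}
Define
\[
B(q)=\frac1{nL}\sum\frac1{a+b},
\]
where the sum is over all pairs of points $(i,j),(i+a,j+b)\in\pi$ that lie in the same rectangle of $\mathcal B(q)$ and have $1\le a,b\le J$.

\begin{proposition}\label{prop-AB}
For all $d\in[0,D]$, all $q$ and $r=1,2$,
\[
\|\hat A(d)-\gamma^2\nu(d)\|_2\le CJ^{-1/2},\qquad\|\hat B_r(q)-\gamma^{r+1}B(q)\|_2\le C\delta_n^3 .
\]
\end{proposition}

\noindent{\it Proof.}
A superscript $\circ$ indicates that the residuals are replaced by the true errors.

\smallskip\noindent{\it Step 1: the effect of using residuals.}
Fix a series and a block, and omit their indices. Write $\hat e_i=e_i+\eta_i$. The bias in \eqref{weights} is at most $Cw^{-1/2}$, by \eqref{scales}. Expanding the fitted noise in an orthonormal basis, we obtain
\[
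\eta_i=w^{-1/2}\sum_{l=0}^{\beta_0+1}c_{l,i}\,Y_l .
\]
Here the $c_{l,i}$ are deterministic and bounded by $C$, $Y_0=1$, and the other $Y_l$ are standard normal.

Expand $S_r(g,a)-S_r^\circ(g,a)$ in powers of the $\eta_i$. The terms of degree at least two have total $\mathcal L^4$ norm at most $Cw\cdot w^{-1}$. The terms of degree one are a bounded number of expressions
\[
Y_l\cdot w^{-1/2}\sum_ic_iV_i,\qquad|c_i|\le C,
\]
where $V_i=P_r(e_i)$ for all $i$, or $V_i=P_r'(e_i)e_{i+a}$ for all $i$. In either case the $V_i$ are orthogonal. By \eqref{hyper} and H\"older's inequality, these expressions have bounded $\mathcal L^4$ norm. The summands of $S_r^\circ$ are also orthogonal. Therefore
\[
\|S_r(g,a)-S_r^\circ(g,a)\|_4\le C,\qquad\|S_r^\circ(g,a)\|_4\le C\sqrt w .
\]
Since $\sum_{a,b\le J}(a+b)^{-1}\le CJ$ and $J^3\le w$, we get
\[
\|\hat B_r-\hat B_r^\circ\|_2\le\frac{CJ^2\sqrt w}{nL}\le\frac{CJ}{L\sqrt w}\le C\delta_n^3 .
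\]

The same expansion applies to $\tilde m_s(t)=\sum_iW(t,i)P_2(\hat e_{i,s})$. It gives $\|\tilde m_s(t)-\tilde m_s^\circ(t)\|_4\le C/w$ and $\|\tilde m_s^\circ(t)\|_4\le Cw^{-1/2}$. As $\hat A(d)=w\int_0^{1-d}\tilde m_1(t)\tilde m_2(t+d)dt$, it follows that
\[
\|\hat A-\hat A^\circ\|_2\le Cw^{-1/2}\le CJ^{-1/2}.
\]

\smallskip\noindent{\it Step 2: the means.}
Errors realized at different times are independent, and $\E P_r(e_{i,1})P_r(e_{j,2})=\gamma^r$ for $(i,j)\in\pi$. Hence $\E\hat A^\circ=\gamma^2\nu$. A term
\begin{equation}\label{term}
P_r(e_{i,1})\,e_{i+a,1}\,P_r(e_{j,2})\,e_{j+b,2}
\end{equation}
of $\hat B_r^\circ$ has mean zero unless $\pi$ matches $\{i,i+a\}$ with $\{j,j+b\}$. Since $\pi$ preserves order, this means that $(i,j),(i+a,j+b)\in\pi$. The mean is then $\gamma^{r+1}$. Thus $\E\hat B_r^\circ=\gamma^{r+1}B$.

\smallskip\noindent{\it Step 3: the variances.}
Consider two terms of $\hat A^\circ$, or two terms of $\hat B_r^\circ$, without their weights. Their covariance is bounded by $C$. It vanishes unless every factor shares its realization time with another factor, and some time is shared between the two terms.

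For the terms $(i,j)$ and $(i',j')$ of $\hat A^\circ$, this forces either $(i',j')=(i,j)$ or $(i,j'),(i',j)\in\pi$. Each term thus has at most two partners. By \eqref{Kd},
\[
\Var\hat A^\circ\le C\sum_{i,j}K_d(i,j)^2\le C/J .
\]

For a term \eqref{term}, let $\mathcal P$ be the set of the two times of its factors from the first series, and $\mathcal S$ the corresponding set for the second series. Define $\mathcal P'$ and $\mathcal S'$ likewise for another term. Join two of these four sets if they intersect. If the covariance is nonzero, the resulting graph has no isolated vertex and has an edge between the two terms. There are two cases.

If the graph is disconnected, then $(\mathcal P',\mathcal S')$ equals $(\mathcal P,\mathcal S)$ or $(\mathcal S,\mathcal P)$. Each term has at most two such partners. The contribution to the variance of $nL\hat B_r^\circ$ is at most
\[
Cnw\sum_{a,b\le J}(a+b)^{-2}\le CnwL .
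\]

If the graph is connected, fix $i$ and the four lags $a,b,a',b'$. A time determines at most one index in each series. Following a spanning tree, we see that there are at most $C$ possibilities for $(j,i',j')$. The contribution is at most
\[
Cn\Big(\sum_{a,b\le J}(a+b)^{-1}\Big)^2\le CnJ^2\le Cnw .
\]
Hence $\Var\hat B_r^\circ\le Cw/(nL)\le C\delta_n^6$. \hfill$\Box$

\begin{proposition}\label{prop-B}
For every chain $\pi$, every $d\in[0,D]$ and $q=\lfloor d/h\rfloor$,
\[
0\le B(q)\le1,\qquad|\nu(d)|^3\le C\{B(q)+\delta_n^3\}.
\]
\end{proposition}

\noindent{\it Proof.}
The increments from a point of $\pi$ to its $v$-th successor satisfy $a,b\ge v$. Thus $B(q)\le L^{-1}\sum_{v\le J}(2v)^{-1}\le1$.

Let $|\pi\cap\mathcal B(q)|=pn$, so that $p\le1$. By \eqref{Kd}, $|\nu(d)|\le Cp$. The claim is clear if $p<\delta_n$. It therefore suffices to prove that $B(q)\ge cp^2$ when $p\ge\delta_n$.

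Let $\ell$ be a power of two with $6/\delta_n\le\ell\le J$. By \eqref{scales}, there are at least $cL$ such values, and each divides $w$. Cut $[n]^2$ along the multiples of $\ell$ into squares, truncated at the boundary. Each square lies in one rectangle $\mathcal I_g\times\mathcal I_{g'}$, and a chain meets at most $3n/\ell$ squares. By the Cauchy--Schwarz inequality and $p\ell\ge6$, the number $N_\ell$ of pairs of points of $\pi\cap\mathcal B(q)$ that share a square satisfies
\[
N_\ell\ge\frac12\Big(\frac{p^2n^2\ell}{3n}-pn\Big)\ge\frac{p^2n\ell}{12}.
\]
All these pairs are counted in $B(q)$. A pair with increments $(a,b)$ can share a square only if $\ell\ge(a+b)/2$. The sum of $1/\ell$ over such powers of two is at most $4/(a+b)$. Therefore
\[
nL\,B(q)\ge\frac14\sum_\ell\frac{N_\ell}\ell\ge cp^2nL ,
\]
as required. \hfill$\Box$

\end{document}
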